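# A short proof and a correction of the duality theorem for optimal investment under illiquidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Pennanen's duality theorem for optimal investment in finite discrete time with convex trading costs and portfolio constraints. The hypotheses are the original ones: a linearity condition on the recession model, and nonconstant convex disutilities with an integrable lower bound. Existence of solutions and lower semicontinuity of the value function are obtained by eliminating one scalar decision at a time, without dynamic programming or measurable selection. The dual formula as originally stated turns out to be false in general. We prove it under the original hypotheses with the support function taken over a larger set of claims, and we determine exactly when the original formula holds. It does hold if the disutilities are nonrandom or the trading costs are integrable.

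**Key words:** Optimal investment, illiquidity, convex duality, closedness

## 1 Introduction

Dual representations in mathematical finance rest on closedness theorems. For superhedging in discrete time, such theorems can be found in Kabanov and Stricker [3], Schachermayer [16], Kabanov, Rásonyi and Stricker [2], Pennanen and Penner [8] and Pennanen [4]. The corresponding result for optimal investment in illiquid markets is the lower semicontinuity of the value function, stated as Theorem 2 in Pennanen [5]. Together with a formula for the conjugate, it gives the main result of that paper, the dual representation [5, Theorem 4].

Lower semicontinuity is imported into [5], through [7], from Pennanen and Perkkiö [9]. The extension in Perkkiö [11] also builds on [9]. The proof there constructs Bellman functions from conditional expectations of normal integrands and follows their recession functions through the recursion. It then projects strategies on measurable subspaces, invokes a boundedness theorem from [4] and applies Komlós' theorem twice.

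This paper replaces that argument by three short steps. First, the epigraph of the objective is turned into a cone, so that only a closedness lemma for cones is needed. Second, that lemma is proved by induction on the number of scalar decisions. A direction of escape then has first coordinate $\pm1$, and one subtraction removes it. Third, convex combinations are taken once, for the scalar total disutility. The conjugate is computed directly from Fenchel's inequality. Beyond basic measure theory and convexity, the only result we quote is the biconjugate theorem.

Several ingredients are known. Random subsequences and the device of normalizing and subtracting come from [3] and [2], and the closedness lemma is essentially the conical case of a result in [4, Section 5]. The lemma on convex combinations is from Delbaen and Schachermayer [1]. Combining it with closedness and Fatou's lemma is a familiar route to existence; see e.g. Rásonyi [12, Theorem 4.1]. Our contribution is the scalar form of the induction and the observation that, applied to an epigraph, it makes dynamic programming unnecessary.

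One statement of [5] has to be changed. Its formula for the conjugate was derived from a theorem of [4] that was later corrected in [6]. Pennanen and Perkkiö [10, Corollary 3] pointed this out and reproved the formula for integrable trading costs. Example 7 below shows that the dual representation [5, Theorem 4] itself can fail under its stated hypotheses; we know of no earlier counterexample. We therefore prove [5, Theorem 2] in full, a corrected dual representation with no added hypothesis, and a necessary and sufficient condition for the original one.

## 2 Optimal investment

We use the model of [5]. Let $(\Omega,\mathcal F,P)$ be a probability space with a filtration $(\mathcal F_t)_{t=0}^T$, and let $J$ be a finite set of assets. The spaces of adapted $\mathbb R^J$-valued and real-valued processes are denoted by $\mathcal N$ and $\mathcal M$, respectively. For each $t$, the data are:

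- a trading cost $S_t$, which is an $\mathcal F_t$-measurable convex normal integrand on $\mathbb R^J\times\Omega$ with $S_t(0,\omega)=0$;
- an $\mathcal F_t$-measurable closed convex set $D_t(\omega)\subseteq\mathbb R^J$ containing the origin, with $D_T=\{0\}$;
- a disutility $v_t$, which is an $\mathcal F_t$-measurable convex normal integrand on $\mathbb R\times\Omega$, nondecreasing and with $v_t(0,\omega)=0$.

Both $S_t$ and $v_t$ take values in $(-\infty,+\infty]$. We use only two properties of normal integrands: they are lower semicontinuous for fixed $\omega$, and their compositions with $\mathcal F_t$-measurable functions are $\mathcal F_t$-measurable [15, Proposition 14.28]. Relations between random variables are understood almost surely.

Let $\mathcal N_D=\{x\in\mathcal N\mid x_t\in D_t\ \forall t\}$ and $\Delta x_t=x_t-x_{t-1}$, where $x_{-1}=0$. Put $v_t(+\infty,\omega)=+\infty$ and $\mathcal V(d)=E\sum_{t=0}^Tv_t(d_t)$. An agent who has to pay $c\in\mathcal M$ faces the problem

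$$\text{minimize}\quad \mathcal V(S(\Delta x)+c)\quad\text{over}\quad x\in\mathcal N_D,\tag{ALM}$$

where $S(\Delta x)=(S_t(\Delta x_t))_{t=0}^T$. Its optimum value is denoted by $\varphi(c)$. The claims that can be superhedged at zero cost form the set

$$\mathcal C=\{c\in\mathcal M\mid\exists x\in\mathcal N_D:\ S(\Delta x)+c\le0\}.$$

The recession model is given by $S_t^\infty(x,\omega)=\sup_{\alpha>0}S_t(\alpha x,\omega)/\alpha$ and $D_t^\infty(\omega)=\bigcap_{\alpha>0}\alpha D_t(\omega)$. The following two conditions are the hypotheses of Theorems 2 and 4 of [5].

**(A1)** The set $\{x\in\mathcal N_{D^\infty}\mid S_t^\infty(\Delta x_t)\le0\ \forall t\}$ is a linear space.

**(A2)** The functions $v_t(\cdot,\omega)$ are nonconstant, and $v_t\ge m$ for some $m\in L^1$.

It is convenient to write $\varphi(c)=\inf_{x\in\mathcal N}Ef(x,c)$, where

$$f(x,c,\omega)=\begin{cases}\sum_{t=0}^Tv_t(S_t(\Delta x_t,\omega)+c_t,\omega)&\text{if }x_t\in D_t(\omega)\text{ for all }t,\\+\infty&\text{otherwise.}\end{cases}$$

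Under (A2), convexity and monotonicity force $v_t(\alpha,\omega)\to+\infty$ as $\alpha\to+\infty$. Each nonempty sublevel set of $v_t(\cdot,\omega)$ is thus an interval $(-\infty,a]$ with $a$ finite. It follows that $f(\cdot,\cdot,\omega)$ is lower semicontinuous. It is also convex, vanishes at the origin and is bounded from below by $(T+1)m(\omega)$.

## 3 Duality

The space $\mathcal M^1$ of integrable adapted processes is a Banach space. Its dual is the space $\mathcal M^\infty$ of bounded adapted processes, with the pairing $\langle c,y\rangle=E\sum_{t=0}^Tc_ty_t$. By the biconjugate theorem [14, Theorem 5], if $\varphi$ is proper, convex and lower semicontinuous on $\mathcal M^1$, then

$$\varphi(c)=\sup_{y\in\mathcal M^\infty}\{\langle c,y\rangle-\varphi^*(y)\},\qquad\text{where}\quad\varphi^*(y)=\sup_{c\in\mathcal M^1}\{\langle c,y\rangle-\varphi(c)\}.\tag{1}$$

We first verify these properties and then compute $\varphi^*$. The main step is the following lemma, in which no measurability of $G$ is needed.

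**Lemma 1** *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_N\subseteq\mathcal F$ be sigma-algebras, and let $\mathcal X$ be the space of vectors $x=(x_1,\dots,x_N)$ with $x_i$ real-valued and $\mathcal G_i$-measurable. Let $G(\omega)\subseteq\mathbb R^N\times\mathbb R^p$ be closed convex cones such that, for every $x\in\mathcal X$,*

$$(x,0)\in G\ \text{a.s.}\quad\Longrightarrow\quad(-x,0)\in G\ \text{a.s.}\tag{2}$$

*Then the set*

$$U=\{u\in L^0(\Omega,\mathcal F,P;\mathbb R^p)\mid\exists x\in\mathcal X:\ (x,u)\in G\ \text{a.s.}\}$$

*is closed under almost sure convergence.*

**Proof.** We use induction on $N$, for all $p$ simultaneously. For $N=0$, the claim holds because $G(\omega)$ is closed. For $N\ge1$, regard $x_1$ as an additional component of $u$. Condition (2) is inherited, being the case $x_1=0$ of the original condition. The induction hypothesis thus gives:

($*$) If $x^n\in\mathcal X$, $(x^n,u^n)\in G$ and $(x_1^n,u^n)$ converges a.s. to a finite limit $(\eta,u)$, then $(x,u)\in G$ for some $x\in\mathcal X$ with $x_1=\eta$.

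Now let $x^n\in\mathcal X$, $(x^n,u^n)\in G$ and $u^n\to u$ a.s. Put $\xi=\limsup_nx_1^n\in[-\infty,+\infty]$ and

$$\tau_n=\min\{j\ge n\mid|\arctan x_1^j-\arctan\xi|<1/n\}.$$

These indices are finite and $\mathcal G_1$-measurable, so $x^{\tau_n}\in\mathcal X$. Replacing $(x^n,u^n)$ by $(x^{\tau_n},u^{\tau_n})$, we may assume that $x_1^n\to\xi$.

Let $A=\{|\xi|=\infty\}$ and $\theta=1_A\operatorname{sign}\xi$. Multiply $(x^n,u^n)$ by the nonnegative $\mathcal G_1$-measurable factor $1_A/(1+|x_1^n|)$. The products lie in $G$, and their $(x_1,u)$-components converge to $(\theta,0)$. By ($*$), there is a $z\in\mathcal X$ with $z_1=\theta$ and $(z,0)\in G$. By (2), the whole line spanned by $(z,0)$ lies in $G$, so

$$(x^n-\theta x_1^nz,\ u^n)\in G.$$

Here $x^n-\theta x_1^nz$ belongs to $\mathcal X$, and its first coordinate $1_{\Omega\setminus A}x_1^n$ has a finite limit. A second application of ($*$) gives $u\in U$. □

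The next lemma is [1, Lemma A1.1]. We include a version of the standard proof.

**Lemma 2** *For any random variables $w^n$ with values in $[0,\infty)$, there are convex combinations $\bar w^n\in\operatorname{co}\{w^j\mid j\ge n\}$ that converge almost surely in $[0,+\infty]$.*

**Proof.** The numbers $a_n=\inf\{Ee^{-2w}\mid w\in\operatorname{co}\{w^j\mid j\ge n\}\}$ are nondecreasing and at most $1$. Choose $\bar w^n$ in the $n$th convex hull with $Ee^{-2\bar w^n}\le a_n+1/n$. For $j\ge n$, the midpoint of $\bar w^n$ and $\bar w^j$ lies in the same hull, so

$$E(e^{-\bar w^n}-e^{-\bar w^j})^2=Ee^{-2\bar w^n}+Ee^{-2\bar w^j}-2Ee^{-(\bar w^n+\bar w^j)}\le a_j-a_n+2/n.$$

Thus $e^{-\bar w^n}$ converges in $L^2$, and a subsequence converges almost surely. □

We can now prove [5, Theorem 2].

**Theorem 3** *Under (A1) and (A2), $\varphi$ is proper, convex and lower semicontinuous on $\mathcal M^1$, and (ALM) has a solution for every $c\in\mathcal M^1$.*

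**Proof.** Convexity follows from that of $f$, and properness from $\varphi\ge(T+1)Em$ and $\varphi(0)\le0$. It suffices to prove the following claim: if $x^n\in\mathcal N$, $c^n\to c$ a.s. and $Ef(x^n,c^n)$ has a finite limit $\gamma$, then $Ef(x,c)\le\gamma$ for some $x\in\mathcal N$. Indeed, lower semicontinuity follows because convergence in $\mathcal M^1$ gives almost sure convergence along a subsequence. The choice $c^n=c$ gives a solution when $\varphi(c)<\infty$, and otherwise $x=0$ is a solution.

We may assume that each $w^n=f(x^n,c^n)$ is integrable. Lemma 2, applied to $w^n-(T+1)m$, gives convex combinations $\bar w^n$ with an almost sure limit $w\ge(T+1)m$. By Fatou's lemma, $Ew\le\gamma$, so $w$ is finite. Form $\bar x^n$ and $\bar c^n$ with the same weights. Then $\bar c^n\to c$ a.s. and $f(\bar x^n,\bar c^n)\le\bar w^n$.

The epigraph $F(\omega)=\{(x,c,w)\mid f(x,c,\omega)\le w\}$ is closed and convex and contains the origin. Consider the closed convex cone

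$$G(\omega)=\operatorname{cl}\{\lambda(\zeta,1)\mid\lambda>0,\ \zeta\in F(\omega)\}.$$

As in [13, Section 8], it satisfies

$$(\zeta,1)\in G\iff\zeta\in F,\qquad\qquad(\zeta,0)\in G\iff\alpha\zeta\in F\quad\forall\alpha>0.$$

The first equivalence holds because $F$ is closed. For the second, if $\lambda^n(\zeta^n,1)\to(\zeta,0)$ with $\zeta^n\in F$, then $\alpha\lambda^n\zeta^n\in F$ as soon as $\alpha\lambda^n\le1$, so $\alpha\zeta\in F$. Conversely, $(\zeta,0)$ is the limit of $\alpha^{-1}(\alpha\zeta,1)$ as $\alpha\to\infty$.

In particular, $(x,0,0,0)\in G$ means that $f(\alpha x,0)\le0$ for all $\alpha>0$. This holds if and only if

$$x_t\in D_t^\infty\quad\text{and}\quad S_t^\infty(\Delta x_t)\le0\qquad\text{for all }t.$$

Sufficiency is clear, as is the necessity of $x_t\in D_t^\infty$. If $S_t^\infty(\Delta x_t)>0$, then $S_t(\alpha\Delta x_t)\to+\infty$ by convexity. The $t$th term of $f(\alpha x,0)$ then tends to $+\infty$, while the others stay above $m$.

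List the $N=(T+1)|J|$ scalar coordinates of $x$ in chronological order, assigning $\mathcal F_t$ to each coordinate of $x_t$. Then $\mathcal X=\mathcal N$, and (A1) gives (2). Since $(\bar x^n,\bar c^n,\bar w^n,1)\in G$ and $(\bar c^n,\bar w^n,1)\to(c,w,1)$ a.s., Lemma 1 yields an $x\in\mathcal N$ with $(x,c,w,1)\in G$. Thus $f(x,c)\le w$, and $Ef(x,c)\le\gamma$. □

We turn to the conjugate. Since $v_t$ is nondecreasing, the supremum in

$$v_t^*(\beta,\omega)=\sup_{\alpha\in\mathbb R}\{\alpha\beta-v_t(\alpha,\omega)\}$$

may be restricted to rational $\alpha$. The function $v_t^*$ is nonnegative, and it equals $+\infty$ for $\beta<0$. Define

$$\mathcal V^*(y)=E\sum_{t=0}^Tv_t^*(y_t),\qquad\mathcal Y=\{y\in\mathcal M^\infty\mid\mathcal V^*(y)<\infty\},\qquad\mathcal K=\{k\in\mathcal M\mid k\ge0,\ \mathcal V(k)<\infty\}.$$

Thus $\mathcal K$ consists of the nonnegative payments of finite disutility. These need not be integrable. However, for $y\in\mathcal Y$ and $k\in\mathcal K$, Fenchel's inequality gives

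$$0\le k_ty_t\le v_t(k_t)+v_t^*(y_t)\in L^1.$$

The pairing with $y\in\mathcal Y$ is therefore finite on $\mathcal M^1-\mathcal K$, and we may define

$$\hat\sigma_{\mathcal C}(y)=\sup\{\langle e,y\rangle\mid e\in\mathcal C\cap(\mathcal M^1-\mathcal K)\},\qquad y\in\mathcal Y.$$

The support function used in [5] is

$$\sigma_{\mathcal C}(y)=\sup\{\langle e,y\rangle\mid e\in\mathcal C\cap\mathcal M^1\},\qquad y\in\mathcal M^\infty.$$

Clearly $\sigma_{\mathcal C}\ge0$, and $\sigma_{\mathcal C}\le\hat\sigma_{\mathcal C}$ on $\mathcal Y$.

**Lemma 4** *Under (A2), $\varphi^*=\hat\sigma_{\mathcal C}+\mathcal V^*$ on $\mathcal Y$, and $\varphi^*=+\infty$ outside $\mathcal Y$.*

**Proof.** Let $y\in\mathcal Y$, $c\in\mathcal M^1$ and $x\in\mathcal N_D$, and suppose that $d=S(\Delta x)+c$ has $\mathcal V(d)<\infty$. Put $d^n=\max\{d,-n\}$. The strategy $x$ superhedges $c-d^n$. Moreover, $d^+\in\mathcal K$ and $d^n-d^+$ is bounded, so $c-d^n\in\mathcal M^1-\mathcal K$. By Fenchel's inequality,

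$$\langle c,y\rangle=\langle c-d^n,y\rangle+\langle d^n,y\rangle\le\hat\sigma_{\mathcal C}(y)+\mathcal V^*(y)+\mathcal V(d^n).$$

Since $m\le v_t(d_t^n)\le v_t(d_t^+)$, dominated convergence gives $\mathcal V(d^n)\to\mathcal V(d)$. Taking the supremum over $x$ and $c$, we get $\varphi^*(y)\le\hat\sigma_{\mathcal C}(y)+\mathcal V^*(y)$.

The converse is a scalar instance of the interchange rule [15, Theorem 14.60], which we verify directly. Let $y\in\mathcal Y$ and $e=b-k\in\mathcal C$, where $b\in\mathcal M^1$ and $k\in\mathcal K$. Enumerate the rationals as $q_1=0,q_2,\dots$, so that

$$0\le h_t^n:=\max_{i\le n}\{q_iy_t-v_t(q_i)\}\nearrow v_t^*(y_t).$$

On $\{k_t\le n\}$, let $d_t^n$ be the first $q_i$ that attains this maximum. Elsewhere, let $d_t^n=k_t$. Then $d^n$ is adapted and $d^n-k$ is bounded, so $e+d^n\in\mathcal M^1$. Since $e\in\mathcal C$, we have $\varphi(e+d^n)\le\mathcal V(d^n)$. Hence

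$$\varphi^*(y)\ge\langle e,y\rangle+E\sum_{t=0}^T\left[1_{\{k_t\le n\}}h_t^n+1_{\{k_t>n\}}(k_ty_t-v_t(k_t))\right].$$

By monotone and dominated convergence, the right side tends to $\langle e,y\rangle+\mathcal V^*(y)$. The supremum over $e$ gives the reverse inequality. For $y\notin\mathcal Y$, the same argument with $e=b=k=0$ gives $\varphi^*(y)=+\infty$. □

The main result now follows.

**Theorem 5** *Under (A1) and (A2),*

$$\varphi(c)=\sup_{y\in\mathcal Y}\left\{\langle c,y\rangle-\hat\sigma_{\mathcal C}(y)-E\sum_{t=0}^Tv_t^*(y_t)\right\}\qquad\forall c\in\mathcal M^1.\tag{3}$$

*The formula of [5, Theorem 4],*

$$\varphi(c)=\sup_{y\in\mathcal M^\infty}\left\{\langle c,y\rangle-\sigma_{\mathcal C}(y)-E\sum_{t=0}^Tv_t^*(y_t)\right\}\qquad\forall c\in\mathcal M^1,\tag{4}$$

*always holds with "$\le$". It holds with equality if and only if $\hat\sigma_{\mathcal C}=\sigma_{\mathcal C}$ on $\mathcal Y$.*

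**Proof.** Theorem 3 gives (1), and Lemma 4 turns (1) into (3). The points $y\notin\mathcal Y$ do not contribute to the supremum in (4). The inequality and the sufficiency of the condition thus follow from (3) and $\sigma_{\mathcal C}\le\hat\sigma_{\mathcal C}$. Conversely, (4) implies $\varphi^*\le\sigma_{\mathcal C}+\mathcal V^*$, so $\hat\sigma_{\mathcal C}\le\sigma_{\mathcal C}$ on $\mathcal Y$ by Lemma 4. □

The two support functions agree in the usual situations. In case (b) below, the resulting formula for $\varphi^*$ was obtained in [10, Corollary 3] by means of additional dual variables. Here we simply stop the strategy.

**Corollary 6** *Under (A1) and (A2), formula (4) holds in each of the following cases:*

*(a) $\mathcal K\subseteq\mathcal M^1$, which is true in particular if the $v_t$ do not depend on $\omega$;*

*(b) $S$ is integrable, i.e. $S_t(x,\cdot)\in L^1$ for every $x\in\mathbb R^J$ and every $t$.*

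**Proof.** In case (a), $\mathcal M^1-\mathcal K=\mathcal M^1$, so the two support functions have the same definition. A nonrandom $v_t$ is nonconstant, convex and nondecreasing, so it has an affine minorant of positive slope. This gives $\mathcal K\subseteq\mathcal M^1$.

In case (b), $S_t(z)$ is integrable for every bounded $\mathcal F_t$-measurable $z$. Indeed, convexity bounds $S_t(z)$ from above by the maximum of $S_t$ over the vertices of a cube, and from below by $-S_t(-z)$.

Let $y\in\mathcal Y$, let $e\in\mathcal C\cap(\mathcal M^1-\mathcal K)$ be superhedged by $x\in\mathcal N_D$, and fix $n$. Starting from $A_{-1}=\Omega$, choose constants $r_t\ge n$ successively so that the sets $A_t=A_{t-1}\cap\{|x_t|\le r_t\}$ satisfy

$$E\left[1_{A_{t-1}\setminus A_t}\,y_tS_t(-x_{t-1})\right]\le1/n.$$

This is possible because $x_{t-1}$ is bounded on $A_{t-1}$, which makes $1_{A_{t-1}}y_tS_t(-x_{t-1})$ integrable. The strategy $\bar x_t=1_{A_t}x_t$ is bounded and belongs to $\mathcal N_D$. Its costs are

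$$S_t(\Delta\bar x_t)=1_{A_t}S_t(\Delta x_t)+1_{A_{t-1}\setminus A_t}S_t(-x_{t-1}).$$

Since $-S(\Delta\bar x)\in\mathcal C\cap\mathcal M^1$, $y\ge0$ and $-S(\Delta x)\ge e$, we get

$$\sigma_{\mathcal C}(y)\ge E\sum_{t=0}^T1_{A_t}e_ty_t-\frac{T+1}{n}.$$

As $n\to\infty$, the right side tends to $\langle e,y\rangle$ by dominated convergence. Thus $\sigma_{\mathcal C}\ge\hat\sigma_{\mathcal C}$ on $\mathcal Y$, and Theorem 5 applies. □

Conditions (A1) and (A2) alone do not imply (4).

**Example 7 (Failure of the original formula)** Let $\Omega=(0,1)$ with Lebesgue measure and $T=1$. Let $\mathcal F_0$ be trivial and $\mathcal F_1$ the Borel sigma-algebra. Consider a single asset with $D_0=\mathbb R$ and

$$S_0(x)=x,\qquad S_1(x,\omega)=x/\omega,\qquad v_0(\alpha)=\alpha^+,\qquad v_1(\alpha,\omega)=\omega\alpha^+/2.$$

Condition (A2) holds with $m=0$. Condition (A1) holds because $x_0\le0$ and $-x_0/\omega\le0$ force $x_0=0$. For $c=(1,0)$,

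$$\varphi(c)=\inf_{x_0\in\mathbb R}\left\{(x_0+1)^++\tfrac12(-x_0)^+\right\}=\tfrac12.$$

Now take $y=(1,0)$, for which $\mathcal V^*(y)=0$. A claim $e$ belongs to $\mathcal C$ if and only if $e_0\le-x_0$ and $e_1\le x_0/\omega$ for some $x_0\in\mathbb R$. If $e_1$ is integrable, then $x_0\ge0$ and hence $e_0\le0$. Thus $\sigma_{\mathcal C}(y)=0$, and the right side of (4) is at least $\langle c,y\rangle=1>\varphi(c)$.

The function $\sigma_{\mathcal C}$ overlooks short sales, whose repayments are not integrable but have finite disutility. The claims $(n,-n/\omega)$ show that $\hat\sigma_{\mathcal C}(y)=+\infty$. If $v_1$ is replaced by $\alpha^+$, then $\mathcal K\subseteq\mathcal M^1$ and $\hat\sigma_{\mathcal C}(y)=0$, while $\mathcal V^*(y)$ is still zero. Hence no function of the market alone can replace $\hat\sigma_{\mathcal C}$ in Lemma 4.

## 4 Conclusions

Under the hypotheses of [5], existence of optimal strategies and lower semicontinuity of the value function follow from a scalar elimination lemma and one passage to convex combinations. The filtration enters that argument only through the order in which the coordinates are eliminated.

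Under the same hypotheses, the dual representation holds once the support function admits all claims whose payments exceed an integrable amount by one of finite disutility. This enlargement has no effect for nonrandom disutilities or integrable trading costs. In particular, the use of (4) in [5] for integrable costs, which leads to the expressions in terms of martingale measures, is justified.
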